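# A short convergence proof for the forward–backward penalty method in smooth 2-uniformly convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Guan–Song convergence theorems for the forward–backward penalty method in a smooth, 2-uniformly convex Banach space. The assumptions are a smooth convex penalty, a solvable maximal monotone problem, nonsummable steps, the Fenchel conjugate condition and a step-size bound. The non-ergodic result for minimization also needs their conditions on the penalty parameters and, for weak convergence of the whole sequence, a weakly continuous duality mapping. The proof rests on one elementary inequality and uses neither the Baillon–Haddad theorem nor square summability of the steps. The theorems are false under the step-size bound originally printed. We prove them under a corrected bound whose constant is optimal in every such space.

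**MSC:** 47H05; 47J25; 90C25

**Keywords:** Banach space; Forward–backward splitting; Penalization; Variational inequalities; Lyapunov distance

## 1 Introduction

Consider a real Banach space $X$ that is reflexive, strictly convex and smooth, a maximal monotone operator $A:X\rightrightarrows X^*$, and a convex function $\Psi\ge0$ with zero set $C$. The problem is to find $x$ with

$$0\in A(x)+N_C(x),\tag{1}$$

where $N_C$ is the normal cone to $C$. Its solution set is written $\mathcal S$. With $J$ the normalized duality mapping and $c,\lambda_n,\beta_n>0$, the forward–backward penalty method is

$$x_{n+1}=(cJ+\lambda_nA)^{-1}\big(cJx_n-\lambda_n\beta_n\nabla\Psi(x_n)\big).\tag{2}$$

In [2], Attouch, Czarnecki and Peypouquet studied (2) in Hilbert spaces under the Fenchel conjugate assumption

$$\sum_{n=1}^\infty\lambda_n\beta_n\Big[\Psi^*\Big(\frac{p^*}{\beta_n}\Big)-\sigma_C\Big(\frac{p^*}{\beta_n}\Big)\Big]<+\infty\qquad\text{for all }p^*\in R(N_C),\tag{3}$$

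a discrete form of a condition from [1]. Here $\Psi^*$ is the conjugate of $\Psi$, $\sigma_C$ is the support function of $C$, and $R(N_C)$ is the range of $N_C$. In [9], Noun and Peypouquet treated $A=\partial\Phi$ without compactness assumptions. In [4], Boţ and Csetnek allowed cocoercive penalty operators. In [7], Czarnecki, Noun and Peypouquet removed the requirement $\sum\lambda_n^2<+\infty$, using shifted averages in the ergodic statement. In [8], Guan and Song passed to Banach spaces by means of the Lyapunov distance

$$W(x,y)=\|x\|^2-2\langle Jx,y\rangle+\|y\|^2.$$

The following hypotheses are in force throughout.

- **(H1)** The operator $A+N_C$ is maximal monotone and $\mathcal S\ne\emptyset$.
- **(H2)** The function $\Psi:X\to[0,+\infty)$ is convex and Gâteaux differentiable, $\nabla\Psi$ is $L$-Lipschitz with $L>0$, and $C=\Psi^{-1}(0)\ne\emptyset$.
- **(H3)** The space is 2-uniformly convex, in the form that for some $\kappa>0$,
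$$cW(x,y)\ge\kappa\|x-y\|^2\qquad\text{for all }x,y\in X.\tag{4}$$

These are the hypotheses of [8], where $\kappa=1$. In a Hilbert space one can take $\kappa=c$. Besides (3), we require of the parameters that

$$\sum_{n=1}^\infty\lambda_n=+\infty,\qquad\limsup_{n\to\infty}\lambda_n\beta_n<\frac{2\kappa}{L}.\tag{5}$$

Under these assumptions we prove every conclusion of the main results of [8], namely Theorems 3.1–3.3, 4.1 and 4.2, and we keep their numbering. Weak cluster points of the weighted averages solve (1), and the iterates converge strongly if $A$ is strongly monotone. For $A=\partial\Phi$, with $\beta_{n+1}-\beta_n$ bounded above and $\inf\lambda_n\beta_n>0$, weak cluster points of the iterates solve (1), and the iterates converge weakly if $J$ is weakly continuous. The hypothesis $\sum\lambda_n^2<+\infty$ of [8] is never needed.

**One hypothesis has to be corrected.** The bound printed in [8] is $\lambda_n\beta_n<2c/L$, and all five theorems are false under it (Sect. 5). The proof of [8, Proposition 3.2] actually uses $\sup_n\lambda_n\beta_n<2/L$. Condition (5) contains that range, and with the best $\kappa$ its constant cannot be increased.

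The simplification comes from Lemma 3.1. The proofs in [4, 8] establish or invoke cocoercivity, carry a term in $\|\nabla\Psi(x_n)\|^2$, and apply Young's inequality twice to move estimates from $x_{n+1}$ to $x_n$. Lemma 3.1 gives the penalty at both iterates directly, over the whole range (5), so these steps disappear. This lemma and one proposition replace the Baillon–Haddad lemma and five propositions of [8].

Several ideas are borrowed. The use of (3), the mixing of estimates with a small weight and the ergodic argument follow [1, 2]. The study of penalized values in Sect. 4 follows [8, 9], and the uniqueness of the weak cluster point is Opial's argument, as adapted in [8]. Inequality (11) below contains the known three-point estimates [6, Sect. 7.1] at a minimizer. Its proof adds inequalities at shifted points, as in [12]. A related bound for the penalty at the new iterate is [10, Lemma 2.1], which is combined there with cocoercivity. For Bregman splitting without penalization, see [5].

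Section 2 fixes the tools. Sections 3 and 4 treat variational inequalities and minimization, respectively. Section 5, which the convergence proofs do not use, gives the counterexamples.

## 2 Preliminaries

For every $\lambda>0$, the operator $J+\lambda A$ is onto and has a single-valued inverse [11], so (2) is well defined. Weak cluster points are understood as weak limits of subsequences.

Expanding the definition of $W$ gives

$$2\langle Jx-Jy,y-u\rangle=W(x,u)-W(y,u)-W(x,y).\tag{6}$$

Taking $u=x$ and using (4), we get

$$c\langle Jx-Jy,x-y\rangle\ge\kappa\|x-y\|^2.\tag{7}$$

Convexity of $\Psi$ and integration of $\nabla\Psi$ along a segment give

$$0\le\Psi(y)-\Psi(x)-\langle\nabla\Psi(x),y-x\rangle\le\frac L2\|y-x\|^2.\tag{8}$$

Since $\Psi(y)\ge0$, we have $0\le\Psi(x)+\langle\nabla\Psi(x),y-x\rangle+\frac L2\|y-x\|^2$. Minimizing over $y$ yields

$$\|\nabla\Psi(x)\|^2\le2L\Psi(x).\tag{9}$$

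*Remark 2.1.* In [8], $\Psi$ is lower semicontinuous and may formally take the value $+\infty$, with differentiability and the Lipschitz bound required on its domain. This is no more general than (H2). On a line through a point of $C$, differentiability makes the domain an open interval, and on it $\Psi$ is bounded by a quadratic. Lower semicontinuity would put any finite endpoint in the domain, so the interval is the whole line.

**Lemma 2.1.** *Let $s_n,b_n,\varepsilon_n\ge0$, with $\sum\varepsilon_n<+\infty$ and $s_{n+1}-s_n+b_n\le\varepsilon_n$ for large $n$. Then $\{s_n\}$ converges and $\sum b_n<+\infty$.*

*Proof.* The nonnegative sequence $s_n+\sum_{j\ge n}\varepsilon_j$ eventually decreases by at least $b_n$ at step $n$. ∎

## 3 The forward–backward method for variational inequalities

We begin with the inequality behind all the convergence results.

**Lemma 3.1.** *Assume (H2). For $u\in C$, $x,y\in X$ and $0\le\theta\le\frac12$,*

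$$\langle\nabla\Psi(x),y-u\rangle\ge\theta\big(\Psi(x)+\Psi(y)\big)-\frac{(1+2\theta)L}{4}\|x-y\|^2.\tag{10}$$

*Proof.* Let $z\in X$ and $z'=z+u-y$. Since $\Psi(u)=0$ and $\nabla\Psi(u)=0$, (8) gives

$$\Psi(z)\le\Psi(x)+\langle\nabla\Psi(x),z-x\rangle+\frac L2\|z-x\|^2,$$
$$\Psi(x)+\langle\nabla\Psi(x),z'-x\rangle\le\Psi(z')\le\frac L2\|z-y\|^2.$$

Adding these,

$$\Psi(z)\le\langle\nabla\Psi(x),y-u\rangle+\frac L2\big(\|z-x\|^2+\|z-y\|^2\big).\tag{11}$$

Average (11) over $z=x,\ y,\ \frac{x+y}2$ with weights $\theta,\ \theta,\ 1-2\theta$, and use $\Psi(\frac{x+y}2)\ge0$. ∎

**Iterative Method 3.1.** *Assume (H1)–(H3). Choose $x_1\in X$ and positive sequences $\{\lambda_n\}$, $\{\beta_n\}$ satisfying (3) and (5). Define $\{x_n\}$ by (2).*

Write $\mu_n=\lambda_n\beta_n$ and $d_n=x_{n+1}-x_n$. Then (2) says that for some $a_n^*\in A(x_{n+1})$,

$$\lambda_na_n^*+\mu_n\nabla\Psi(x_n)=c(Jx_n-Jx_{n+1}).\tag{12}$$

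By (5), we can fix $\theta\in(0,\frac12]$ and $N\ge2$ such that

$$\frac{(1+2\theta)L\mu_n}{4}+\theta\le\frac\kappa2\qquad\text{for }n\ge N.\tag{13}$$

**Proposition 3.1.** *Let $\{x_n\}$ come from Method 3.1, let $u\in C$, and put $E_n=\frac c2W(x_n,u)$. For $n\ge N$,*

$$E_{n+1}-E_n+\lambda_n\langle a_n^*,x_{n+1}-u\rangle+\theta\big(\|d_n\|^2+\mu_n\Psi(x_n)+\mu_n\Psi(x_{n+1})\big)\le0.\tag{14}$$

*Suppose also that $w^*\in(A+N_C)(u)$, and let $\alpha\ge0$ be a strong monotonicity constant of $A$ (the value $\alpha=0$ is always allowed). Then there is a summable sequence $\varepsilon_n\ge0$ such that, for $n\ge N$,*

$$E_{n+1}-E_n+\lambda_n\langle w^*,x_{n+1}-u\rangle+\alpha\lambda_n\|x_{n+1}-u\|^2+\theta\big(\|d_n\|^2+\mu_n\Psi(x_n)\big)\le\varepsilon_n.\tag{15}$$

*Proof.* Pair (12) with $x_{n+1}-u$. By (6) and (4),

$$\lambda_n\langle a_n^*,x_{n+1}-u\rangle+\mu_n\langle\nabla\Psi(x_n),x_{n+1}-u\rangle\le E_n-E_{n+1}-\frac\kappa2\|d_n\|^2.$$

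Lemma 3.1 with $x=x_n$ and $y=x_{n+1}$, together with (13), gives (14).

Choose $p^*\in N_C(u)$ with $w^*-p^*\in A(u)$. Monotonicity gives

$$\langle a_n^*,x_{n+1}-u\rangle\ge\langle w^*-p^*,x_{n+1}-u\rangle+\alpha\|x_{n+1}-u\|^2.$$

Put $q_n^*=p^*/(\theta\beta_n)\in N_C(u)$, so that $\sigma_C(q_n^*)=\langle q_n^*,u\rangle$. By the definition of $\Psi^*$,

$$\lambda_n\langle p^*,x_{n+1}-u\rangle-\theta\mu_n\Psi(x_{n+1})\le\theta\mu_n\big[\Psi^*(q_n^*)-\sigma_C(q_n^*)\big]=:\varepsilon_n.$$

Here $\varepsilon_n\ge0$ because $\Psi(u)=0$, and $\sum\varepsilon_n<+\infty$ by (3) applied to $p^*/\theta$. Inserting the last two displays into (14) gives (15). ∎

**Theorem 3.1.** *Let $\{x_n\}$ come from Method 3.1. Then:*

1. *$\lim_nW(x_n,u)$ exists for every $u\in\mathcal S$;*
2. *the series $\sum\|x_{n+1}-x_n\|^2$, $\sum\lambda_n\beta_n\Psi(x_n)$ and $\sum\lambda_n\beta_n\|\nabla\Psi(x_n)\|^2$ converge.*

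*Thus $\{x_n\}$ is bounded and $\|x_{n+1}-x_n\|\to0$. If also $\liminf\lambda_n\beta_n>0$, then $\Psi(x_n)\to0$, $\|\nabla\Psi(x_n)\|\to0$, and all weak cluster points of $\{x_n\}$ belong to $C$.*

*Proof.* For $u\in\mathcal S$, take $w^*=0$ in (15) and apply Lemma 2.1. This gives the limit and the first two series, and (9) gives the third. Boundedness follows from (4). The last assertion follows from the convergence of the series and the weak lower semicontinuity of $\Psi$. ∎

**Theorem 3.2.** *Let $\{x_n\}$ come from Method 3.1, and put*

$$\gamma_k=\sum_{n=1}^k\lambda_n,\qquad z_k=\frac1{\gamma_k}\sum_{n=1}^k\lambda_nx_n.$$

*Then all weak cluster points of $\{z_k\}$ belong to $\mathcal S$.*

*Proof.* Let $w^*\in(A+N_C)(u)$. Summing (15) shows that the partial sums of $\sum\lambda_n\langle w^*,x_{n+1}-u\rangle$ are bounded above by some $M$. Hence

$$\langle w^*,z_k-u\rangle\le\frac M{\gamma_k}+\frac{\|w^*\|}{\gamma_k}\sum_{n=1}^k\lambda_n\|d_n\|.$$

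The right side tends to $0$, because $\gamma_k\to+\infty$ and $\|d_n\|\to0$. So a weak cluster point $z$ satisfies $\langle0-w^*,z-u\rangle\ge0$ for every $(u,w^*)$ in the graph of $A+N_C$. By maximality, $0\in(A+N_C)(z)$. ∎

**Theorem 3.3.** *Let $\{x_n\}$ come from Method 3.1, with $A$ strongly monotone. Then $\{x_n\}$ converges in norm to a point of $\mathcal S$.*

*Proof.* Let $u\in\mathcal S$. With $w^*=0$ and $\alpha>0$, (15) and Lemma 2.1 give $\sum\lambda_n\|x_{n+1}-u\|^2<+\infty$. Since $\sum\lambda_n=+\infty$, a subsequence converges to $u$ in norm. Along it,

$$W(x_n,u)=\|u\|^2-\|x_n\|^2+2\langle Jx_n,x_n-u\rangle\to0.$$

By Theorem 3.1, the whole sequence $W(x_n,u)$ tends to $0$, and (4) gives $x_n\to u$. ∎

## 4 The forward–backward method for minimization

Now let $A=\partial\Phi$, with $\Phi:X\to(-\infty,+\infty]$ proper, lower semicontinuous and convex. The maximal monotone operator $\partial\Phi+N_C$ is contained in the monotone operator $\partial(\Phi+\delta_C)$, where $\delta_C$ is the indicator function of $C$. The two therefore coincide, and $\mathcal S=\operatorname{Argmin}_C\Phi$.

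**Iterative Method 4.1.** *This is Method 3.1 with $A=\partial\Phi$ and the additional requirements $\beta_{n+1}-\beta_n\le K$ and $\lambda_n\beta_n\ge\bar c$, for constants $K,\bar c>0$.*

**Theorem 4.1.** *Let $\{x_n\}$ come from Method 4.1. Then all its weak cluster points belong to $\mathcal S$. If $J$ is weakly continuous, meaning that $y_n\rightharpoonup y$ implies $Jy_n\rightharpoonup Jy$, then $\{x_n\}$ converges weakly to a point of $\mathcal S$.*

*Proof.* Fix $u\in\mathcal S$, and put $H_n=\Phi+\beta_n\Psi$ and $h_n=H_n(x_{n+1})-\Phi(u)$. Theorem 3.1 and $\mu_n\ge\bar c$ give $\sum\Psi(x_n)<+\infty$.

For $n\ge N$, the subgradient inequality for $a_n^*\in\partial\Phi(x_{n+1})$ and (14) give

$$\lambda_nh_n\le E_n-E_{n+1}+\mu_n\Psi(x_{n+1}).$$

Since $\{\mu_n\}$ is bounded, the partial sums of $\sum\lambda_nh_n$ are bounded above.

The subgradient inequality and (8), followed by (12), (7) and (13), give

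$$\lambda_n\big(H_n(x_{n+1})-H_n(x_n)\big)\le\langle\lambda_na_n^*+\mu_n\nabla\Psi(x_n),d_n\rangle+\frac{L\mu_n}2\|d_n\|^2\le\Big(\frac{L\mu_n}2-\kappa\Big)\|d_n\|^2\le0.$$

Hence $h_n\le h_{n-1}+K\Psi(x_n)$, and $\max\{h_n,0\}$ converges by Lemma 2.1. Its limit is $0$, since otherwise $\sum\lambda_nh_n=+\infty$. Therefore $\limsup\Phi(x_n)\le\Phi(u)$. Weak cluster points lie in $C$ by Theorem 3.1, so they lie in $\mathcal S$ by the weak lower semicontinuity of $\Phi$.

Finally, let $J$ be weakly continuous, and let $\bar x,\hat x$ be weak cluster points. By Theorem 3.1, the sequence

$$2\langle Jx_n,\bar x-\hat x\rangle=W(x_n,\hat x)-W(x_n,\bar x)+\|\bar x\|^2-\|\hat x\|^2$$

converges. Evaluating its limit along the two subsequences gives $\langle J\bar x-J\hat x,\bar x-\hat x\rangle=0$, so $\bar x=\hat x$ by (7). A bounded sequence in a reflexive space with only one weak cluster point converges weakly. ∎

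**Theorem 4.2.** *Let $\{x_n\}$ come from Method 4.1, or merely from Method 3.1 with $A=\partial\Phi$. If $\Phi$ is strongly convex, then $\{x_n\}$ converges in norm to a point of $\mathcal S$.*

*Proof.* The operator $\partial\Phi$ is strongly monotone, so Theorem 3.3 applies. ∎

## 5 Additional result: the step-size bound is sharp

For distinct $x,y\in X$, put

$$\rho(x,y)=\frac{c\langle Jx-Jy,x-y\rangle}{\|x-y\|^2}.$$

The largest constant $\kappa$ allowed in (4) is $\inf\rho$. One inequality is (7), and the other follows from

$$W(x,y)=2\int_0^1\langle J(x+t(y-x))-Jx,y-x\rangle\,dt.$$

**Proposition 5.1.** *Assume (H3). Let $x\ne y$, $\rho=\rho(x,y)$ and $L>0$. There exist $\Psi$ and a proper, lower semicontinuous, strongly convex $\Phi$ such that (H1) and (H2) hold with $A=\partial\Phi$, $\mathcal S=\{\frac{x+y}2\}$, and the following is true. Whenever $\lambda_n>0$, $\sum\lambda_n^2<+\infty$ and $\lambda_n\beta_n=2\rho/L+\lambda_n$, condition (3) holds and $x,y,x,y,\dots$ is an orbit of (2).*

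*Proof.* Write $x=m+re$ and $y=m-re$, with $\|e\|=1$ and $r>0$. Define

$$\Psi(z)=\frac L2\langle Je,z-m\rangle^2,\qquad\Phi(m+te)=\frac L2t^2\quad(t\in\mathbb R),$$

and let $\Phi=+\infty$ off this line. Then (H2) holds, $C=m+\ker Je$, $N_C=\mathbb R\,Je$ on $C$, and

$$A(m+te)=\{a^*:\langle a^*,e\rangle=Lt\}.$$

The graph of $A+N_C$ is thus $\{m\}\times X^*$, which gives (H1) and $\mathcal S=\{m\}$. Since $\Psi^*(sJe)-\sigma_C(sJe)=s^2/(2L)$, condition (3) reduces to $\sum\lambda_n/\beta_n<+\infty$. This holds because $\lambda_n/\beta_n\le L\lambda_n^2/(2\rho)$.

By the description of $A$, step $n$ sends $x$ to $y$ exactly when

$$\langle cJx-cJy-\mu_n\nabla\Psi(x),e\rangle=-\lambda_nLr,$$

that is, when $2r\rho-\mu_nLr=-\lambda_nLr$. This is our choice of $\mu_n$. For the step from $y$ to $x$, both sides change sign. ∎

Take $\lambda_n=\eta/n$ with $\eta>0$. Then $\sum\lambda_n=+\infty$, $\beta_{n+1}-\beta_n$ is constant, and $2\rho/L\le\lambda_n\beta_n\le2\rho/L+\eta$. The orbit violates the conclusions of Theorems 3.1, 3.3, 4.1 and 4.2. If we halve $\lambda_n$ for even $n$, then $z_k\to(2x+y)/3\notin\mathcal S$, which violates the conclusion of Theorem 3.2. So in every nonzero space satisfying (H3), with $\kappa=\inf\rho$, the constant $2\kappa/L$ in (5) cannot be increased.

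*Remark 5.1 (the bound printed in [8]).* Let $X=(\mathbb R^2,\|\cdot\|_p)$ with $1<p<2$. The inequality

$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(p-1)\|y\|^2$$

of [3] is the midpoint form of (4) with $\kappa=1$ and $c=1/(p-1)$. For $x=(1,0)$ and $y=(0,1)$, we have $Jx=x$ and $Jy=y$, so $\rho=2^{1-2/p}c<c$. For small $\eta$, the examples above satisfy $\sup\lambda_n\beta_n<2c/L$ and all other hypotheses of the respective theorems of [8].

*Remark 5.2 (a termwise bound is not enough).* Take $X=\mathbb R$, $c=\kappa=L=1$, $A=0$, $\Psi(x)=x^2/2$, $\lambda_n=1/n$ and $\lambda_n\beta_n=2-(n+1)^{-2}<2$. Condition (3) holds, but the orbit $x_n=(-1)^{n+1}(n+1)/n$ has cluster points $\pm1$, whereas $\mathcal S=\{0\}$.

*Remark 5.3.* The supplementary Proposition 5.1 of [8], which takes $\beta_n=1$ and omits (3), is not reproved here because it is false. On $\mathbb R$, with $A(x)=x-1$ and $\Psi(x)=x^2/2$, the constant sequence $1/2$ is an orbit, while $\mathcal S=\{0\}$.

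## 6 Concluding remarks

Under (H1)–(H3), (3) and (5), the ergodic and strong convergence theorems follow from the single estimate (14), which comes from evaluating (11) at two consecutive iterates and their midpoint. The minimization theorem needs one further descent estimate, under the extra conditions of Method 4.1. Square summability of the steps is unnecessary, and the constant in (5) is optimal when $\kappa$ is the best constant in (4).
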